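# Instance-Optimal Best Arm Identification with Arm Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence best arm identification when a learner sends its choices to an agent over an erasure channel without feedback, and the agent keeps pulling the last arm it received. For $K$ Gaussian arms, erasure probability $\varepsilon$ and error probability $\delta$, the algorithm of Reddy, Karthik and Tan pays an overhead of order $K\log(K/\delta)/\log(1/\varepsilon)$, and they left the lower bound open. We show that the right overhead in expected stopping time is $K/(1-\varepsilon)$, with no dependence on $\delta$. Our algorithm adds this term to the gap-entropy complexity of the erasure-free problem. It matches a lower bound on every instance, averaged over labellings, up to a universal constant and an iterated-logarithm term that is needed even without erasures. As $\delta\downarrow0$, we show that erasures leave the leading constant unchanged when all gaps are at most $\sqrt{2\log(1/\varepsilon)}$. For two arms, they leave it unchanged if and only if the gap is at most $\sqrt{8\log(1/\varepsilon)}$.**

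## I. Introduction

In a multi-armed bandit, a learner repeatedly selects one of several arms and observes a random reward. Best arm identification (BAI) asks for the arm with the largest mean. In the fixed-confidence regime, the error probability is capped and the cost is the time taken to answer. This cost is now well understood when every selection is carried out as intended. This paper determines how it changes when selections can be lost in transit.

### A. Motivation and Problem Setup

A controller that steers a drone or a microrobot over a lossy link may see the outcome of each action without knowing which commands arrived [2]. Reddy, Karthik and Tan [1] formulated BAI in this setting. Each command is erased with a known probability $\varepsilon$. We consider the harder of their two scenarios, in which the agent responds to an erasure by repeating its previous pull.

Let arm 1 be the best arm and $\Delta_a$ the gap of arm $a$. For gaps at most one, [1, Theorem 3] states that their algorithm MSEA, with probability $1-\delta$, answers correctly within a time of order
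$$\sum_{a\ne1}\frac1{\Delta_a^{2}}\log\frac{K}{\delta\Delta_a}+K+\frac{K\log(K/\delta)}{\log(1/\varepsilon)}.\tag{1}$$
MSEA spends the last term in its first round, so it also pays that term in expectation. The authors ask for a lower bound and for the asymptotics as $\delta\downarrow0$.

### B. Analytical Challenges and Contributions

A command must be repeated $\log(1/\delta)/\log(1/\varepsilon)$ times before it has arrived with probability $1-\delta$. To avoid this wait, we use evidence that is valid whether or not a command arrives. While the best arm is being transmitted, the mean reward cannot fall. A *drop* in reward during the transmission of arm $a$ is therefore evidence against $a$ under every erasure pattern.

An elimination algorithm built on this test has expected stopping time
$$O\Big(H\big(\log\tfrac1\delta+\mathrm{Ent}\big)+\frac K{1-\varepsilon}+D\log\log(e^e+D)\Big)$$
(Theorem 3). Here $H=\sum_{a\neq 1}\Delta_a^{-2}$, $D=\max_{a\ne1}\Delta_a^{-2}$, and $\mathrm{Ent}\le\log K$ is the gap entropy. The first two terms are necessary even with erasure feedback (Proposition 1).

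We also improve (1) in its own high-probability form. There, an overhead of $K\log(1/\delta)/\log(1/\varepsilon)$ is sufficient and, in general, necessary (Proposition 2). Theorem 9 gives the asymptotic results.

### C. Related Works

Hanna et al. [2] introduced arm erasures for regret minimisation and handled them by repetition. Karakas et al. [3] proved a worst-case regret lower bound containing $K/(1-\varepsilon)$, even with feedback. Our Proposition 2 uses a coupling similar to theirs. BAI over general memoryless channels is studied in [4]. Its coding schemes need positive zero-error capacity, which the erasure channel lacks.

Without erasures, Garivier and Kaufmann [5] found the optimal constant as $\delta\downarrow0$. Chen and Li [6] conjectured that gap entropy governs the cost at fixed $\delta$. After progress by Chen, Li and Qiao [7], the conjecture was proved by Aronow, Kallus and Lopatto [8] and by Yao, Zhao and Zhou [9]. Farrell [10] showed that no single algorithm avoids the iterated-logarithm term on all two-armed instances.

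We borrow several tools. Geometrically growing budgets, with error allowances proportional to work, come from [7], [8]. Our summation of errors over budgets parallels the separation of hard and easy arms in [8]. We also use a knockout tournament as in [11], and a pilot batch followed by a main batch as in [12].

## II. Preliminaries

An instance is a vector $\boldsymbol\mu\in\mathbb R^K$, $K\ge2$, with a unique largest entry. At time $t\ge1$ the learner transmits $A_t\in[K]$. The agent pulls $\tilde A_t=A_t$ with probability $1-\varepsilon$, and $\tilde A_t=\tilde A_{t-1}$ otherwise, where $\varepsilon\in(0,1)$ and $\tilde A_0$ is uniform on $[K]$. The learner sees only $X_t=\mu_{\tilde A_t}+\xi_t$. The erasures, the noises $\xi_t\sim\mathcal N(0,1)$, $\tilde A_0$ and the learner's random seed are mutually independent.

A policy is $\delta$-PC if, on every instance, it stops at an almost surely finite time $\tau$ and errs with probability at most $\delta$. Throughout, $\delta\in(0,0.1)$, and $c,C$ denote positive universal constants that may change from line to line.

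For the analysis, label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_a=\mu_1-\mu_a$, so that $\Delta_1=0$ and $D=\Delta_2^{-2}$. For $k\in\mathbb Z$, let $H_k$ be the sum of $\Delta_a^{-2}$ over the arms with $2^{-k-1}<\Delta_a\le2^{-k}$. Define
$$\mathrm{Ent}=\sum_{k:H_k>0}\frac{H_k}H\log\frac H{H_k},\qquad \Phi=H\Big(\log\frac1\delta+\mathrm{Ent}\Big)+\frac K{1-\varepsilon},$$
and $\Psi=\Phi+D\log\log(e^e+D)$.

Put $\ell=\log(1/\varepsilon)$ and $m=\lceil1/\ell\rceil$. Then $1/\ell\le1/(1-\varepsilon)\le1+1/\ell$ and $m\le2/(1-\varepsilon)$. Finally, with $w$ ranging over probability vectors, define
$$\frac1{T^\star(\boldsymbol\mu)}=\max_w\min_{a\ne1}\frac{w_1w_a}{w_1+w_a}\frac{\Delta_a^2}2.\tag{2}$$
Bounding the first fraction by $w_a$ gives $T^\star\ge2H$.

We use two published lower bounds for the Gaussian problem *without* erasures.

- **(F1)** [5, Theorem 1] Every $\delta$-PC policy satisfies $\mathbb E\tau\ge T^\star\,\mathrm{kl}(\delta,1-\delta)$, where $\mathrm{kl}$ is the binary relative entropy.
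- **(F2)** [8, Theorem 1.1] Let a policy be $\delta$-PC on the instances in $[0,1]^K$. On each such instance, its expected stopping time averaged over the $K!$ labellings is at least $cH(\log(1/\delta)+\mathrm{Ent})$.

## III. Lower Bounds on the Stopping Time

*Proposition 1:* Even with erasure feedback, every $\delta$-PC policy satisfies
$$\mathbb E_{\boldsymbol\mu}\tau\ge\max\Big\{T^\star\,\mathrm{kl}(\delta,1-\delta),\ \frac{0.3(K-1)}{1-\varepsilon}\Big\}.$$
Moreover, the average of $\mathbb E\tau$ over the labellings of $\boldsymbol\mu$ is at least $c\Phi$.

*Proof:* An erasure-free learner can simulate the channel and the agent, so (F1) applies.

Fix $a\ne1$ and raise its mean above $\mu_1$. With common randomness, the runs on the two instances agree until $a$ is pulled. Hence, under $\boldsymbol\mu$, the probability of declaring arm 1 without pulling $a$ is at most $\delta$. Thus $a$ is pulled with probability at least $1-2\delta$. A pulled arm either equals $\tilde A_0$ or has been received. By Wald's identity, the expected number of receptions is $(1-\varepsilon)\mathbb E\tau$. Therefore
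$$(1-\varepsilon)\mathbb E\tau\ge(K-1)(1-2\delta-1/K)\ge0.3(K-1).$$

It remains to extend (F2) to arbitrary means. Choose an integer $k\ge0$ with $2^k\ge\Delta_K$. Summing $4^k$ samples of mean $x$, dividing by $2^k$ and adding $\mu_K$ gives one sample from $\mathcal N(\mu_K+2^kx,1)$. Our policy thus yields an erasure-free $\delta$-PC policy on $[0,1]^K$ that uses $4^k\tau$ samples. Apply (F2) to the means $2^{-k}(\mu_a-\mu_K)$, whose complexity is $4^kH$ and whose gap entropy is $\mathrm{Ent}$. ∎

A deadline that must be met with probability $1-\delta$ costs more.

*Proposition 2:* Fix $\Delta>0$. Suppose that on each of the $K$ instances $\Delta\mathbf e_a$, a policy answers correctly by time $t$ with probability at least $1-\delta$. Then $t\ge(K-1)\log(1/(4\delta))/\ell$.

*Proof:* Run the policy for at most $t$ steps with all means zero. Let $N_a$ count the transmissions of $a$, and let $F_a$ be the event that $a$ has not been declared. Both are independent of the erasures and of $\tilde A_0$.

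If $\tilde A_0\ne a$ and these $N_a$ transmissions are erased, the run on $\Delta\mathbf e_a$ is identical. Hence $\delta\ge(1-1/K)\mathbb E[\mathbf 1_{F_a}\varepsilon^{N_a}]$. At least $K-1$ of the events $F_a$ occur, and $\sum_aN_a\le t$. Summing over $a$ and using convexity gives
$$\delta\ge(1-1/K)^2\varepsilon^{t/(K-1)}\ge\tfrac14\varepsilon^{t/(K-1)}.\qquad∎$$

## IV. Elimination by Reward Drops

### A. The Drop Elimination Algorithm

The algorithm has two subroutines. The first finds a good arm.

**LEADER$(S,t)$.** At levels $i=0,1,\dots$, pair up the remaining arms of $S$, with one bye if needed. Transmit each paired arm $2t_i$ times in a row, where $t_i=(i+1)^5t$, and average its last $t_i$ rewards. In each pair, the arm with the larger average advances. Return the last remaining arm.

At most $2|S|2^{-i}$ arms play at level $i$, so LEADER takes at most $C|S|t$ slots. The second subroutine uses a good arm $b$ to provoke drops.

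**DROP$(a,b,k)$.** Transmit $b$ for $mk$ slots, and then perform $k$ *probes*. A probe transmits $b$ for $m$ slots and then $a$ for $2m-1$ slots. Number the last slot of $b$ as $0$ and the slots of $a$ as $1,\dots,2m-1$. The score of the probe is $\sum_{i=0}^{m-1}(X_i-X_{i+m})$. Return the total score divided by $\sqrt{2mk}$.

DROP takes at most $4mk$ slots. For a universal constant $C_0\ge2$, fixed in Lemma 7, set
$$L=4\log(C_0/\delta),\qquad\rho=e^{-L},\qquad n_r=2^rm/L,\qquad B_j=2^jKm.$$

**Algorithm 1** Drop Elimination – DE

For epochs $j=1,2,\dots$, set $S_{-1}=S_0=[K]$ and run rounds $r=0,1,\dots$ as follows.

1. If $|S_r|=1$, stop and declare its element.
2. Set $w_r=n_r|S_r|$ and $\beta_r=L+\log(1+B_j/w_r)+8(\log j)/|S_{r-1}|$.
3. If $\sum_{i=0}^rw_i\beta_i>B_j$, abandon the epoch.
4. Set $k_r=\lceil n_r\beta_r/m\rceil$ and $b=\mathrm{LEADER}(S_r,mk_r)$.
5. Obtain $S_{r+1}$ from $S_r$ by removing every $a\ne b$ for which $\mathrm{DROP}(a,b,k_r)\ge3\sqrt{\beta_r}$.

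A round is *reached* if it gets to step 2, and *executed* if it gets to step 4. Since $n_r\beta_r\ge m$,
$$n_r\beta_r\le mk_r\le2n_r\beta_r.\tag{3}$$
Consequently, epoch $j$ lasts at most $CB_j$ slots.

### B. Performance Characterisation

*Theorem 3:* For all $K$, $\varepsilon$ and $\delta\in(0,0.1)$, DE is $\delta$-PC. On every instance, and from any initial arm of the agent, the following hold.

1) $\mathbb E\tau\le C\Psi$.
2) With probability at least $1-\delta$, DE answers correctly and
$$\tau\le C\Big(\Psi+\frac{K\log(1/\delta)}{\log(1/\varepsilon)}\Big).$$

Part 1) matches Proposition 1 apart from the term $D\log\log(e^e+D)$. When erasures dominate, it saves a factor of order $\log(K/\delta)$ over MSEA.

For gaps at most one, part 2) never exceeds a constant multiple of (1). It removes $\log K$ from the erasure term and replaces each $\log(K/\Delta_a)$ by $\mathrm{Ent}$, at the price of a single iterated logarithm. By Proposition 2, its last term cannot be dropped.

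We first analyse the subroutines. Lemmas 4–6 hold conditionally on the entire past, including the agent's current arm.

*Lemma 4:* For $x>0$, the arm $b$ returned by LEADER$(S,t)$ satisfies $\mu_b\ge\max_{a\in S}\mu_a-x$, except with probability at most $4e^{-y}$, where $y=t\min\{x^2,\ell\}/16$.

*Proof:* Let $x_i=x/(2(i+1)^2)$, so that $\sum_ix_i<x$. Suppose the best remaining mean falls by more than $x_i$ at level $i$, and consider the match that the best remaining arm lost. Either one player had its first $t_i$ commands erased, or the difference of the noise averages exceeded $x_i$. This has probability at most
$$2\varepsilon^{t_i}+e^{-t_ix_i^2/4}\le3e^{-(i+1)y}.$$
The sum over $i$ is at most $4e^{-y}$ if $e^{-y}\le1/4$. Otherwise the claim is trivial. ∎

*Lemma 5:* DROP$(a,b,k)$ returns $Z+d/\sqrt{2mk}$, where $Z\sim\mathcal N(0,1)$ depends only on the noise during the call, and $d$ satisfies the following.

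1) $d\le\Delta_amk$ for every erasure pattern.
2) If $\mu_b>\mu_a$, then $d\ge(\mu_b-\mu_a)mk/500$, except with probability at most $2\varepsilon^{mk/32}$.

*Proof:* Let $d$ be the total score with each reward replaced by the mean of the arm pulled. In a given probe, let $a'$ be the arm pulled in slot $0$. Let $G\ge1$ be the first slot in which $a$ is received, with $G=2m$ if there is none. The probe contributes
$$(\mu_{a'}-\mu_a)\min\{G,2m-G\}\le\Delta_am$$
to $d$. This proves 1).

Except with probability $\varepsilon^{mk}$, one of the initial $mk$ commands arrives. Then $a'\in\{a,b\}$ in every probe, so all contributions are nonnegative. Call a probe *good* if one of its $m$ commands $b$ arrives and $m/2\le G\le3m/2$. A good probe contributes at least $(\mu_b-\mu_a)m/2$. Probes are good independently, each with probability
$$q\ge(1-\varepsilon^m)^2\varepsilon^{(m-1)/2}.$$

We claim that $1-q\le\varepsilon^{m/8}$. If $m=1$, then $\ell\ge1$ and $1-q\le2\varepsilon\le\varepsilon^{1/8}$. If $m\ge2$, then $(m-1)\ell<1\le m\ell<2$. In that case $q\ge(1-e^{-1})^2e^{-1/2}>0.24$, and $1-q<e^{-1/4}<\varepsilon^{m/8}$.

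By the entropy bound on binomial sums, at most $e^{k/32}$ subsets of $[k]$ have fewer than $k/250$ elements. Since $m\ell\ge1$, the probability of fewer than $k/250$ good probes is at most $e^{k/32}\varepsilon^{mk/16}\le\varepsilon^{mk/32}$. ∎

To prove both parts of Theorem 3 together, let $(\eta,g)$ denote either of the pairs
$$(1/8,\ n_0)\qquad\text{or}\qquad(\delta/4,\ n_0+1/\ell).\tag{4}$$

*Lemma 6:* There is a universal $C_1\ge1$, independent of $C_0$, with the following property. Let $a\ne1$, $h\ge\max\{\Delta_a^{-2},g\}$ and $n_r\ge C_1h$. If round $r$ is executed with $1,a\in S_r$, then $a$ survives it with probability at most $\eta^2(h/n_r)^2$.

*Proof:* Let $t=mk_r$. Apply Lemma 4 with $x=\Delta_a/2$, followed by Lemma 5. Outside their exceptional events, $b\ne a$ and the test of $a$ returns at least $Z+\Delta_a\sqrt t/1500$.

By (3), the threshold is at most $3\sqrt{t/n_r}$. This is at most $\Delta_a\sqrt t/3000$ when $C_1$ is large. Since $t\ge n_rL$, a Gaussian tail bound shows that the survival probability is at most
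$$7\exp\big(-c\,n_rL\min\{\Delta_a^2,\ell\}\big).$$
For the first pair in (4), $L\min\{\Delta_a^2,\ell\}\ge1/h$, so this is at most $7e^{-cn_r/h}$. For the second pair, it is at most $7e^{-cLn_r/h}$, and $e^{-L}\le\eta^2$. Both cases follow for large $C_1$. ∎

Within an epoch, for $a\neq1$, let $I_{a,r}$ indicate that round $r$ is reached with $1,a\in S_r$. Lemma 6, applied to round $r-1$, gives
$$\mathbb EI_{a,r}\le4\eta^2(h/n_r)^2\qquad\text{if }n_r\ge2C_1h.\tag{5}$$
Let $v_a=\max\{\Delta_a^{-2},n_0\}$ for $a\ne1$, and $v_1=\infty$. Using the first pair in (4) and summing two geometric series,
$$\mathbb E\sum_rn_rI_{a,r}\le Cv_a.\tag{6}$$

### C. Error Probability of DE

Every epoch uses the same $L$, so the errors of different epochs must be summed with care.

*Lemma 7:* For a sufficiently large universal $C_0$, DE errs with probability at most $\delta/2$.

*Proof:* The constants $C$ in this proof do not depend on $C_0$. Condition on the past at the start of epoch $j$, and let $P_j$ be the probability that this epoch declares a wrong arm. Say that an arm has a *fluke* in round $r$ if it is tested and its noise term satisfies $Z\ge2\sqrt{\beta_r}$.

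*Step 1: two facts about flukes.* Given the past up to the choice of the leader, different arms have flukes independently, each with probability at most
$$e^{-\beta_r}\le\rho\,(w_r/B_j)\,j^{-8/|S_{r-1}|}.\tag{7}$$
Also, $\sum_rw_r\le B_j$ over the executed rounds.

Let $\mathcal R$ be a set of executed rounds, with membership decided at the start of each round, such that $\sum_{r\in\mathcal R}e^{-\beta_r}\le\alpha$ surely. For every fixed set $F$ of arms,
$$\mathbb P(\text{every }a\in F\text{ has a fluke in }\mathcal R)\le\alpha^{|F|}.\tag{8}$$
Indeed,
$$\prod_{a\in F}\Big(\alpha+\sum_{i\in\mathcal R,\,i\le r}\big(\mathbf 1\{a\text{ has a fluke in round }i\}-e^{-\beta_i}\big)\Big)$$
is a nonnegative supermartingale in $r$, and its final value is at least one on this event. When $\mathcal R$ contains all executed rounds, we may take $\alpha=\rho$.

Next, suppose that $a$ is removed in round $r$ without a fluke. Lemma 5 and (3) give $3\sqrt{\beta_r}<2\sqrt{\beta_r}+\Delta_a\sqrt{n_r\beta_r}$. Hence $a\ne1$ and $n_r\ge v_a$. It follows that
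$$\sum_{a\text{ removed without a fluke}}v_a\le B_j,\tag{9}$$
and that the epoch removes arm 1 with probability at most $\rho$.

*Step 2: a bound for every epoch.* Let $V_u=\sum_{a>u}v_a$, so that $V_0=\infty$ and $V_K=0$. Let $u=u_j\in[K]$ be the unique index with $V_u\le4B_j<V_{u-1}$. Put $\theta=e\rho^{1/4}=e\delta/C_0\le1/4$. We claim that
$$P_j\le\theta^u.\tag{10}$$

For $u=1$, this follows from $P_j\le\rho$. For $u\ge2$, give arm $a$ the weight $x_a=\min\{1,v_a/v_u\}$. The total weight $x$ satisfies $x\ge u$ and $x\ge V_{u-1}/v_u>4B_j/v_u$.

Suppose the epoch declares an arm. That arm has weight at most $x/2$. By (9), the arms removed without a fluke have weight at most $x/4$. Thus $\sum_ax_aJ_a\ge x/4$, where $J_a$ indicates that $a$ has a fluke in the epoch. Expanding the product below, and using (8) and convexity,
$$\mathbb E\rho^{-\sum_ax_aJ_a}=\mathbb E\prod_a\big(1+J_a(\rho^{-x_a}-1)\big)\le\prod_a\big(1+\rho(\rho^{-x_a}-1)\big)\le\prod_a(1+x_a)\le e^x.$$
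Markov's inequality gives $P_j\le\theta^x\le\theta^u$.

*Step 3: a bound when $u_{j+1}=u_j=u$.* In this case $V_{u-1}>8B_j$, so $v_u>B_j$. By (9), arms in $[u]$ can be removed only through flukes.

Call round $r$ *crowded* if $|S_{r-1}|\ge2u$. The crowded rounds form an initial segment. If round $0$ is crowded, then $w_0\le2V_u$. If an executed round $r\ge1$ is crowded and $1\in S_r$, then
$$w_r\le2n_{r-1}|S_{r-1}|\le4n_{r-1}\sum_{a>u}I_{a,r-1}.$$
By (6), the expected sum of $w_r$ over these rounds is at most $CV_u$. The first fluke by an arm of $[u]$ occurs in a round with $1\in S_r$. By (7), the probability that some arm of $[u]$ has a fluke in a crowded round is therefore at most $Cu\rho V_u/B_j$.

Suppose there is no such fluke. If $u=1$, every executed round is crowded, so no error is possible. If $u\ge2$, a declaration requires $u-1$ arms of $[u]$ to have flukes in uncrowded rounds. By (7) and (8), this has probability at most $u(\rho j^{-4/u})^{u-1}\le2\rho j^{-2}$. Hence
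$$P_j\le Cu\rho V_u/B_j+2\rho j^{-2}.\tag{11}$$

*Step 4: summation.* The epochs with a given value of $u_j=u$ are consecutive. Number them $i=0,1,\dots$, so that $V_u/B_j\le4\cdot2^{-i}$. Use (10) for the last of them, if there is a last one. For the others, combine (10) and (11) through $\min\{x,y+z\}\le\sqrt{xy}+z$. The total error probability is at most
$$\sum_{u\ge1}\Big(\theta^u+\sum_{i\ge0}\sqrt{Cu\rho\,2^{-i}\theta^u}\Big)+2\rho\sum_{j\ge1}j^{-2}\le C\theta=\frac{Ce\delta}{C_0}.$$
Choose $C_0$ so that this is at most $\delta/2$. ∎

### D. Stopping Time of DE

*Lemma 8:* For either pair in (4), let $\Psi_g=\Psi+KgL$. There is a universal $C_2$ with the following property. If $B_j\ge C_2\Psi_g$, then, given the past, epoch $j$ is abandoned with arm 1 still active with probability at most $\eta$.

*Proof:* Write $B=B_j$. Let $Q$ be the sum of $w_r\beta_r$ over the reached rounds with $1\in S_r$. The event in question implies $Q>B$.

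The function $f(w)=w(L+\log(1+B/w))$, with $f(0)=0$, is increasing and concave, hence subadditive. It satisfies $f(xw)\le xf(w)$ for $x\ge1$, and
$$f(xw)\le x\big(1+\log(1/x)\big)f(w)\le2\sqrt x\,f(w)\qquad(0<x\le1).\tag{12}$$

For $2^{-k-1}<\Delta_a\le2^{-k}$, let $h_a=\max\{4^{k+1},g\}$. The largest of these values is $h_2$. For each value $h$ that occurs, define
$$W_h=h\,|\{a:h_a=h\}|,\qquad w_{h,r}=n_r\sum_{a:h_a=h}I_{a,r}.$$
Let $U_r=\sum_{a\ne1}I_{a,r}/|S_{r-1}|\le1$, with $U_r=0$ if round $r$ is not reached. In a reached round, at least half of the active arms are suboptimal. Therefore
$$Q\le2\sum_{h,r}f(w_{h,r})+16(\log j)\sum_rn_rU_r.$$

Put $\bar Q=\sum_hf(W_h)+h_2\log j$. Call a term *early* if $n_r<2C_1h$ in the first sum, or $n_r<2C_1h_2$ in the second. Since $w_{h,r}\le W_hn_r/h$, the scaling properties of $f$ show that the early terms total at most $C\bar Q$ surely.

For the other terms of the first sum, Jensen's inequality, (5) and (12) give
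$$\mathbb Ef(w_{h,r})\le f(4\eta^2W_hh/n_r)\le4\eta\sqrt{h/n_r}\,f(W_h).$$
For the other terms of the second sum, condition on the start of round $r-1$ and apply Lemma 6 with $h=h_2$. This gives $\mathbb EU_r\le4\eta^2(h_2/n_r)^2$. The terms that are not early thus have total expectation at most $C\eta\bar Q$. By Markov's inequality,
$$\mathbb P(Q>C\bar Q)\le\eta.\tag{13}$$

It remains to bound $\bar Q$. Since $1+B/H_k\le(H/H_k)(1+B/H)$,
$$\sum_hf(W_h)\le f(Kg)+4\sum_kf(H_k)\le f(Kg)+4f(H)+4H\,\mathrm{Ent}.$$
Moreover, $f(w)\le wL+\sqrt{wB}$, because $\log(1+x)\le\sqrt x$.

Next, $h_2\le4D+2m$ and $m\log j\le m2^{j/2}\le\sqrt{mB}$. Also, $j\le2\log B\le2(1+B/D)\log(e^e+D)$, so
$$D\log j\le2D\log\log(e^e+D)+\sqrt{DB}.$$
Altogether, $\bar Q\le C(\Psi_g+\sqrt{\Psi_gB})$. For large $C_2$, the threshold in (13) is at most $B$. ∎

*Proof of Theorem 3:* For the first pair in (4), $\Psi_g=\Psi+Km\le3\Psi$. Let $j_0$ be the first epoch with $B_{j_0}\ge C_2\Psi_g$, so that $B_{j_0}\le C\Psi$. Each epoch $j\ge j_0$ is abandoned with conditional probability at most $1/8+\rho\le1/4$. Hence
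$$\mathbb E\tau\le C\sum_{j\le j_0}B_j+C\sum_{i\ge1}4^{-i}B_{j_0+i}\le C\Psi.$$
Together with Lemma 7, this also shows that DE is $\delta$-PC.

For the second pair, $\Psi_g\le3\Psi+KL/\ell$. The first epoch with $B_j\ge C_2\Psi_g$ is abandoned with probability at most $\delta/4+\rho\le\delta/2$. A union bound with Lemma 7 gives part 2). The distribution of $\tilde A_0$ was never used. ∎

## V. The Regime of Vanishing Error Probability

We now ask when erasures change the leading constant. Define
$$T_\varepsilon(\boldsymbol\mu)=\liminf_{\delta\downarrow0}\ \inf_{\delta\text{-PC policies}}\frac{\mathbb E_{\boldsymbol\mu}\tau}{\log(1/\delta)}.$$
Let $\mathrm{Alt}(\boldsymbol\mu)$ be the set of instances with a different best arm, and put
$$\kappa_a(\boldsymbol\mu,\boldsymbol\lambda)=\min_{b\in[K]}\Big\{\frac{(\mu_a-\lambda_b)^2}2+\ell\,\mathbf 1\{b\ne a\}\Big\},\qquad\frac1{\Gamma(\boldsymbol\mu)}=\max_w\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)}\sum_aw_a\kappa_a(\boldsymbol\mu,\boldsymbol\lambda).$$
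In this expression, an alternative may attribute a reward to another arm at a cost of $\ell$ per slot.

*Theorem 9:* The following hold.

1) $T^\star\le T_\varepsilon\le\min\{CT^\star,\Gamma\}$. A single family of $\delta$-PC policies satisfies $\limsup_{\delta\downarrow0}\mathbb E\tau/\log(1/\delta)\le\Gamma$ on every instance.
2) If $\Delta_K^2\le2\log(1/\varepsilon)$, then $T_\varepsilon=\Gamma=T^\star$.
3) If $K=2$, then $T_\varepsilon=T^\star$ if and only if $\Delta_2^2\le8\log(1/\varepsilon)$.

*Proof of 1):* Proposition 1, Theorem 3 and $T^\star\ge2H$ give $T^\star\le T_\varepsilon\le CT^\star$.

If $\boldsymbol\lambda$ has best arm $a\ne1$, then, for positive weights,
$$w_1\kappa_1+w_a\kappa_a\ge\min\Big\{\frac{w_1w_a}{w_1+w_a}\frac{\Delta_a^2}2,\ \ell w_1,\ \ell w_a\Big\}.\tag{14}$$
Hence $\Gamma$ is finite. The quantity $(2\sum_aw_a\kappa_a)^{1/2}$ is a minimum of Euclidean norms, and is 1-Lipschitz in $\boldsymbol\mu$ for the maximum norm. Since $\mathrm{Alt}(\boldsymbol\mu)$ is locally constant, $\Gamma$ is continuous.

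*The policy.* Let $\Lambda=\log(1/\delta)$. In a pilot phase, transmit each arm $2\lceil\sqrt\Lambda\rceil$ times in a row, and let $\widehat\mu_a$ be the average of the second half of its rewards. If $\Gamma(\widehat{\boldsymbol\mu})\le\Lambda$, take an optimal $\widehat w$ for $\widehat{\boldsymbol\mu}$ and transmit each arm $a$ in one block of length
$$N_a=\big\lceil(\Lambda+\Lambda^{0.9})\,\Gamma(\widehat{\boldsymbol\mu})\,\widehat w_a\big\rceil.$$
Accept the best arm of $\widehat{\boldsymbol\mu}$ if every interval $I$ inside a block satisfies
$$\Big|\sum_{t\in I}(X_t-\widehat\mu_{A_t})\Big|\le\Lambda^{1/3}\sqrt{|I|}.\tag{15}$$
In all other cases, run DE with error parameter $\delta/2$.

*Stopping time.* Except with probability $o(\Lambda^{-2})$, we have $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le\Lambda^{-1/5}$. The blocks always have total length $O(\Lambda^2)$, so their expected length is $(\Gamma(\boldsymbol\mu)+o(1))\Lambda$.

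With probability tending to one, each block contains at most $\log\Lambda$ pulls of a wrong arm, and $|\sum_{t\in I}\xi_t|\le\sqrt{|I|}\log\Lambda$ for all $I$. On these events, the left side of (15) is $O(\Lambda^{0.3})\sqrt{|I|}$. Thus DE is called with probability $o(1)$. By Theorem 3, it adds $o(\Lambda)$ to the expectation.

*Error probability.* Condition on the pilot phase, and suppose the true instance $\boldsymbol\lambda$ lies in $\mathrm{Alt}(\widehat{\boldsymbol\mu})$. The pulled arm changes at most once in each block. Hence there are $\Lambda^{O(1)}$ possible sequences of pulls, with constants depending only on $K$. The sequence is independent of the noise in the blocks.

Fix a sequence with $s$ slots in which $\tilde A_t\ne A_t$. Its probability is at most $e^{-\ell s}$. The vector with entries $y_t=\widehat\mu_{A_t}-\lambda_{\tilde A_t}$ satisfies
$$\tfrac12\|y\|^2+\ell s\ge\sum_aN_a\kappa_a(\widehat{\boldsymbol\mu},\boldsymbol\lambda)\ge\Lambda+\Lambda^{0.9}.$$
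It is constant on each of at most $2K$ intervals. By the Cauchy–Schwarz inequality, (15) implies $\langle y,\xi\rangle\ge\|y\|^2-z\|y\|$, where $z=\sqrt{2K}\Lambda^{1/3}$. The probability of this sequence together with acceptance is therefore at most
$$\exp\big(-\ell s-\tfrac12(\|y\|-z)_+^2\big)\le\exp\Big(-\tfrac12\big(\sqrt{2\Lambda+2\Lambda^{0.9}}-z\big)_+^2\Big)=\delta\,e^{-\Lambda^{0.9}+O(\Lambda^{5/6})}.$$
The inequality is the triangle inequality in $\mathbb R^2$. Summing over sequences gives at most $\delta/2$, once $\delta$ is below a threshold depending only on $K$. For larger $\delta$, use DE alone.

*Proof of 2):* If $\ell\ge\Delta_K^2/2$, the first entry in (14) is the smallest. By (2), $\Gamma\le T^\star$.

*Proof of 3):* Write $\Delta=\Delta_2$, so that $T^\star=8/\Delta^2$. If both minima defining $\kappa_1$ and $\kappa_2$ use the other arm, then $\kappa_1+\kappa_2\ge2\ell$. Otherwise $\kappa_1+\kappa_2\ge\Delta^2/4$. Equal weights give $1/\Gamma\ge\min\{\ell,\Delta^2/8\}$, which proves sufficiency.

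For necessity, take a $\delta$-PC policy with $n=\mathbb E\tau<\infty$. All expectations below are under $\boldsymbol\mu$. Let
$$M=\mathbb E\,|\{t\le\tau:\tilde A_{t-1}\ne A_t\}|.$$
We derive two bounds, one that penalises large $M$ and one that penalises small $M$.

Let $p_{\boldsymbol\lambda}$ be the likelihood of $X_1,\dots,X_\tau$ under $\boldsymbol\lambda$, given the learner's seed. Let $q=\prod_{t\le\tau}\varphi(\xi_t)$, where $\varphi$ is the standard normal density. For $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)$, data processing gives
$$\mathrm{kl}(\delta,1-\delta)\le\mathbb E\log(q/p_{\boldsymbol\lambda})-\mathbb E\log(q/p_{\boldsymbol\mu}).\tag{16}$$

Let $\iota(x)$ be the mutual information between a Bernoulli$(x)$ variable $W$ and $\Delta W+\mathcal N(0,1)$. It is concave, with $\iota(0)=0$ and $\iota(\varepsilon)>0$. Let $u_t$ be the conditional probability of $\tilde A_{t-1}\ne A_t$, given the learner's information before $X_t$. The conditional probability of $\tilde A_t\ne A_t$ is then $\varepsilon u_t$. By the chain rule and concavity,
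$$\mathbb E\log(q/p_{\boldsymbol\mu})=\mathbb E\sum_{t\le\tau}\iota(\varepsilon u_t)\ge\iota(\varepsilon)M.$$

First, let both entries of $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)$ tend to $(\mu_1+\mu_2)/2$. Using $p_{\boldsymbol\lambda}\ge\prod_{t\le\tau}\min_b\varphi(X_t-\lambda_b)$ and Wald's identity in (16), we obtain
$$\mathrm{kl}(\delta,1-\delta)\le n\Delta^2/8-\iota(\varepsilon)M.\tag{17}$$

Second, take $\boldsymbol\lambda=(\mu_2,\mu_1)$ and set $A_{\tau+1}=A_\tau$. The likelihood $p_{\boldsymbol\lambda}$ is a sum over hidden sequences of pulls. Keep only the sequence whose arm at each time $0\le t\le\tau$ differs from $A_{t+1}$. It needs a reception at time $t$ if $A_{t+1}\ne A_t$, and an erasure otherwise. Its weight is thus at least $\frac12\varepsilon^\tau(1-\varepsilon)^\sigma$, where $\sigma$ is the number of command switches.

In the true run, a switch $A_{t+1}\ne A_t$ forces $\tilde A_t\ne A_{t+1}$ or $\tilde A_{t-1}\ne A_t$. Hence $\mathbb E\sigma\le2M$.

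Along the retained sequence, the mean at time $t$ is $\mu_{A_{t+1}}$. The expected number of slots in which this differs from the true mean is at most $M+1$. Each such slot adds at most $\Delta^2/2+\Delta|\xi_t|$ to $\log(q/p_{\boldsymbol\lambda})$. By (16), the Cauchy–Schwarz inequality and $\mathbb E\sum_{t\le\tau}\xi_t^2=n$,
$$\mathrm{kl}(\delta,1-\delta)\le n\ell+\log2+2M\log\frac1{1-\varepsilon}+\frac{\Delta^2}2(M+1)+\Delta\sqrt{(M+1)n}.\tag{18}$$

If $T_\varepsilon=T^\star$, there is a sequence of policies with $\delta\downarrow0$ and $n/\Lambda\to8/\Delta^2$. Then (17) forces $M=o(\Lambda)$, and (18) gives $1\le8\ell/\Delta^2$. ∎

## VI. Discussion and Future Work

Reddy, Karthik and Tan [1, Section V] also consider agents that repeat their arm for $R$ consecutive erasures and then choose uniformly. They anticipate that repeating indefinitely is best. Each of these agents can be simulated by an erasure-free learner, so (F1) applies to all of them.

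Theorem 9 therefore confirms their prediction to first order in $\log(1/\delta)$ whenever $\Delta_K^2\le2\log(1/\varepsilon)$. This covers all means in $[0,1]$ when $\varepsilon\le e^{-1/2}$. On all other instances, the theorem confirms it to first order up to a universal factor.

Two questions remain. We have not determined the exact value of $T_\varepsilon$ in general, and (17) and (18) suggest that it involves an optimal switching rate. Also, DE uses $\varepsilon$ to set the probe length, and we do not know whether Theorem 3 is attainable when $\varepsilon$ is unknown.
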